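# The Discrete Active Set of a Symmetric Interior Penalty Method for an Elliptic Optimal Control Problem with Pointwise State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the set of vertices at which the state constraint is active in the symmetric interior penalty method of Brenner, Gedicke and Sung. We assume that the polynomial degree $k$ is at least two, that the exact active set is a smooth region with a regular, nondegenerate multiplier, and that the meshes are quasi-uniform apart from grading at reentrant corners. We prove that the discrete active set converges with order $h^{2/3}$ in the Hausdorff distance. This order is sharp, because spurious holes open just inside the free boundary. We show that they occur on uniform meshes for every $k\ge3$, on uniform meshes for $k=2$ if the bound is quadratic and the penalty is large, and on all admissible meshes if $k$ is large. Filling the holes recovers the active set with order $h$.

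**Keywords:** Pointwise State Constraints, Symmetric Interior Penalty Methods, Discrete Active Sets, Free Boundaries

**MSC 2020:** 49M41, 65K15, 65N30, 35R35

## 1 Introduction

Consider a bounded polygon $\Omega\subset\mathbb R^2$, a target $y_d\in L_2(\Omega)$, a number $\beta>0$, and a bound $\psi\in W^{3,p}(\Omega)$, $p>2$, that is positive on $\partial\Omega$. Once the control $u=-\Delta y$ is eliminated, the distributed control problem with the state constraint $y\le\psi$ reads
$$\bar y=\operatorname*{argmin}_{y\in\mathring E,\ y\le\psi}\ \tfrac12\big[\|y-y_d\|_{L_2(\Omega)}^2+\beta\|\Delta y\|_{L_2(\Omega)}^2\big],\tag{1.1}$$
where $\mathring E=\{y\in H^1_0(\Omega):\Delta y\in L_2(\Omega)\}$. The active set is $\mathscr A=\{\bar y=\psi\}$, and $\Gamma=\partial\mathscr A$ is the free boundary.

Brenner, Gedicke and Sung [4] discretized (1.1) by a symmetric interior penalty (SIP) method of any degree $k$, with the constraint imposed only at the vertices. Their primal-dual active set solver returns a state $\bar y_h$ together with a set $\mathscr A_h$ of active vertices. Computed active sets are displayed in [4] and in its extension [10], but the error estimates there concern only the state and the control. We ask how close $\mathscr A_h$ is to $\mathscr A$, and whether raising $k$ brings it closer.

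For $k\ge2$, and under the assumptions of Section 2, the answer is different on the two sides of $\Gamma$. The set $\mathscr A_h$ overshoots $\mathscr A$ by $O(h)$ at most, and it comes within $O(h)$ of every point of $\Gamma$. Inside $\mathscr A$ it can have holes of radius comparable to $h^{2/3}$, and no larger ones. Raising $k$ does not remove them: for large $k$ they appear all along $\Gamma$ on every admissible mesh, even one fitted to $\Gamma$.

The exponent has a heuristic explanation. The multiplier contains a line force on $\Gamma$. When isolated vertices carry this force, the gap $\psi-\bar y_h$ enters $\mathscr A$ with a slope of order $h^2$. The distributed part of the multiplier closes the gap at a depth $\delta$ with $h^2\delta\approx\delta^4$.

Discrete free boundaries for second-order obstacle problems were analyzed by Brezzi and Caffarelli [7] through a discrete maximum principle, which is unavailable here. Nochetto [13] instead uses a level set of the discrete gap, with a threshold that dominates the maximum norm error. That approach was carried over to plates in [6], which is the closest work known to us. Since $\psi-\bar y$ grows cubically, thresholding with the $O(h^{3/2-\epsilon})$ estimate of [4] locates $\Gamma$ with order $h^{1/2-\epsilon}$, and even an $O(h^2)$ estimate would give only $h^{2/3}$. It does not tell which vertices in $\mathscr A$ are active. Corollary 2.3 below attains order $h$ from $\mathscr A_h$ alone.

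Our proofs adapt three known ideas: the compactness iteration of Avellaneda and Lin [1], the weighted positivity of $\Delta^2$ introduced by Maz'ya [11], and weighted energy estimates of the kind used by Bernis [3] to prove compactness of supports.

Section 2 states the results and Section 3 provides the tools. We estimate the error near $\Gamma$ in Section 4 and on $\mathscr A$ in Section 5. Section 6 establishes the holes, with one construction deferred to Appendix A, and Section 7 contains final remarks.

We write $A\lesssim B$ for $A\le CB$ with $C$ independent of $h$, and $A\approx B$ if also $B\lesssim A$. Constants may depend on $k$ and on the penalty parameter, and $h$ is always sufficiently small. The norm of $L_2(D)$ is $\|\cdot\|_D$. The norm and inner product of $L_2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

## 2 Continuous and Discrete Active Sets

### 2.1 The Continuous Problem

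By [4, Section 2.1], $\bar y\in C(\bar\Omega)\cap H^3_{\rm loc}(\Omega)$, the set $\mathscr A$ is compact in $\Omega$, and there is a measure $\lambda\ge0$ on $\mathscr A$ such that
$$(\bar y-y_d,z)+\beta(\Delta\bar y,\Delta z)=-\int z\,d\lambda\qquad\text{for all }z\in\mathring E.\tag{2.1}$$
Put $w=\psi-\bar y$ and $d=\operatorname{dist}(\cdot,\Gamma)$. We make two assumptions throughout.

**(A1)** $\mathscr A$ is the closure of a nonempty open set with $C^\infty$ boundary. On a neighborhood $G_0\Subset\Omega$ of $\mathscr A$ we have $\psi\in C^4(\bar G_0)$, $y_d\in L_\infty(G_0)$ and $\bar y\in C^4(\overline{G_0\setminus\mathscr A})$.

Then $w$, $\nabla w$ and $\nabla^2w$ vanish on $\Gamma$, and $\bar y\in W^{3,\infty}(G_0)$. Integration by parts gives (cf. [2])
$$d\lambda=f\,dx|_{\mathscr A}+m\,ds|_\Gamma,\qquad f=y_d-\psi-\beta\Delta^2\psi,\qquad m=\beta\,\partial_n^3w,$$
where $n$ is the outer normal of $\mathscr A$ and the derivative is taken from outside.

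**(A2)** $\operatorname{ess\,inf}_{\mathscr A}f>0$ and $\min_\Gamma m>0$.

**Remark 2.1.** The example in [4, Section 6.1] satisfies both assumptions, with $\psi=|x|^2-1$, $f=2$ and $m=42$.

We fix $r_0>0$ so small that normal coordinates exist for $d<2r_0$, the set $G=\{\operatorname{dist}(\cdot,\mathscr A)<r_0\}$ is compactly contained in $G_0$, and $w\approx d^3$ on $G\setminus\mathscr A$.

### 2.2 The Discrete Problem

The triangulations $\mathcal T_h$ are shape regular with maximal diameter $h$. They are quasi-uniform if $\Omega$ is convex, and graded at the reentrant corners otherwise. This is the case $\tau=1$ of [4]. In particular they are quasi-uniform on interior subdomains. We call them *uniform* if on $G_0$ they are generated by three families of equidistant parallel lines, with a triangle shape independent of $h$.

Let $Y_h$ be the space of discontinuous piecewise polynomials of degree at most $k$, where $k\ge2$. With the usual jumps and averages, set
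$$a_h(y,z)=\sum_T\int_T\nabla y\cdot\nabla z-\sum_e\int_e\big(\{\!\{\nabla y\}\!\}\cdot[\![z]\!]+\{\!\{\nabla z\}\!\}\cdot[\![y]\!]\big)+\sum_e\frac\sigma{|e|}\int_e[\![y]\!]\cdot[\![z]\!].$$
The parameter $\sigma$ is fixed and large enough for coercivity. Define $\Delta_h:Y_h\to Y_h$ by $(\Delta_hy,z)=-a_h(y,z)$. The method of [4] is
$$\bar y_h=\operatorname*{argmin}_{y\in K_h}\tfrac12\big[\|y-y_d\|^2+\beta\|\Delta_hy\|^2\big],$$
where $y\in Y_h$ belongs to $K_h$ if $y|_T(p)\le\psi(p)$ for every triangle $T$ and each of its vertices $p$.

A pair $(T,p)$ is *active* if $\bar y_h|_T(p)=\psi(p)$, and $\mathscr A_h$ is the set of vertices that occur in an active pair. The optimality condition is
$$(\bar y_h-y_d,z)+\beta(\Delta_h\bar y_h,\Delta_hz)=-\lambda_h(z)\qquad\text{for all }z\in Y_h,\tag{2.2}$$
where $\lambda_h(z)=\sum\lambda_{T,p}\,z|_T(p)$ is a sum over the active pairs with $\lambda_{T,p}\ge0$.

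### 2.3 Main Results

**Theorem 2.2.** *Under* (A1) *and* (A2), *there is a constant $C_1$ such that, for small $h$,*
$$\max_{p\in\mathscr A_h}\operatorname{dist}(p,\mathscr A)\le C_1h,\qquad\max_{x\in\Gamma}\operatorname{dist}(x,\mathscr A_h)\le C_1h,\tag{2.3}$$
$$\max_{x\in\mathscr A}\operatorname{dist}(x,\mathscr A_h)\le C_1h^{2/3},\qquad\|\bar y-\bar y_h\|_{L_\infty(\mathscr A)}\le C_1h^{8/3}.\tag{2.4}$$

To fill the holes, remove from $\mathbb R^2$ every open disc of radius $\varrho$ that misses $\mathscr A_h$, and call the remaining set $\mathscr A_h^\varrho$.

**Corollary 2.3.** *If $2C_1h^{2/3}\le\varrho\le r_0/3$, then $\mathscr A_h^\varrho$ and $\mathscr A$ coincide outside the strip $\{d\le2C_1h\}$.*

**Theorem 2.4.** *Assume* (A1), (A2) *and one of the following conditions.*

* (a) *The meshes are uniform and $k\ge3$.*
* (b) *The meshes are uniform, $k=2$, $\psi|_{G_0}\in\mathbb P_2$, and $\sigma\ge\sigma_0$, where $\sigma_0$ depends only on the triangle shape.*
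* (c) *$k\ge k_0$, where $k_0$ depends only on the shape regularity and quasi-uniformity of the meshes on $G_0$.*

*Then there is $c>0$ such that, for all small $h$, the set $\mathscr A$ contains a disc of radius $ch^{2/3}$ on which $\psi-\bar y_h\ge ch^{8/3}$. Hence both orders in* (2.4) *are attained. In case* (c) *there is such a disc within distance $2h^{2/3}$ of every point of $\Gamma$.*

## 3 Some Technical Tools

### 3.1 Known Estimates

Let $\Pi_h$ be elementwise Lagrange interpolation, $Q_h$ the $L_2$ projection onto $Y_h$, and $R_h$ the Ritz projection for $a_h$. Define $E_h:Y_h\to\mathring E$ by $\Delta E_hv=\Delta_hv$. For $\zeta\in\mathring E$ and $v\in Y_h$, we have [4, (3.18), (3.19), (3.32), Lemma 5.4]
$$\Delta_hR_h\zeta=Q_h\Delta\zeta,\qquad\|\zeta-R_h\zeta\|\lesssim h^2\|\Delta\zeta\|,\qquad h^{-2}\|E_hv-v\|+\|v\|_{L_\infty(\Omega)}\lesssim\|\Delta_hv\|.\tag{3.1}$$
Moreover $R_h\bar y\to\bar y$ uniformly [4, Lemma 3.4], and $\|\zeta-R_h\zeta\|\lesssim h^3\|\zeta\|_{H^3(\Omega)}$ if $\zeta\in H^3(\Omega)$ (cf. [4, (5.20)]). If $\zeta$ vanishes near $\bar D$, where $D\Subset\Omega$, the interior estimate [4, (3.20)] gives
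$$\sum_{T\cap D\ne\emptyset}\Big(|R_h\zeta|_{H^1(T)}^2+h^{-1}\|[\![R_h\zeta]\!]\|_{L_2(\partial T)}^2\Big)\lesssim h^4\|\Delta\zeta\|^2.\tag{3.2}$$

### 3.2 Discrete Derivatives

We work on $G_0$. Let $S_T$ be the union of the triangles at distance less than $h$ from $T$. For a bounded function $v$, define piecewise constant functions by
$$D_0v|_T=\|v\|_{L_\infty(S_T)},\qquad D_jv|_T=h^{-j}\min_{q\in\mathbb P_{j-1}}\|v-q\|_{L_\infty(S_T)}\quad(j=1,2).$$
Let $\tilde v=v*J_h$, where $J_h$ is a standard radial mollifier of radius $h$. Since mollification preserves affine functions,
$$|\nabla^j\tilde v|\lesssim D_jv,\qquad|v-\tilde v|\lesssim h^2D_2v,\qquad hD_{i+1}v\le D_iv\lesssim|\nabla^i\tilde v|+hD_{i+1}v\tag{3.3}$$
for $j\le2$ and $i\le1$. We use (3.3) freely. On a disc $B$ of radius $s\ge h$, the usual interpolation inequality for $\tilde v$ yields, for $0<\epsilon<1$,
$$s^{-1}\|D_1v\|_B\lesssim(\epsilon+h/s)\|D_2v\|_B+\epsilon^{-1}s^{-2}\|D_0v\|_B.\tag{3.4}$$

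For $v\in Y_h$, the function $\Delta_hv|_T$ depends only on $v|_{S_T}$, and it equals $\Delta v$ if $v$ is $C^1$ there. Hence $|\Delta_hv|\lesssim D_2v$.

**Lemma 3.1.** *Let $v\in Y_h$, and let $v$ or $\phi$ have compact support in $G_0$. Then*
$$|a_h(v,\phi-Q_h\phi)|\lesssim h^j\sum_T|\phi|_{W^{j,\infty}(T)}\int_TD_2v\qquad(\phi\text{ smooth},\ j=2,3),\tag{3.5}$$
$$|(\Delta_hv-\Delta\tilde v,\phi)|\lesssim h^2\int D_2v\,D_2\phi\qquad(\phi\text{ bounded}).\tag{3.6}$$

*Proof.* After elementwise integration by parts, $a_h(v,\cdot)$ involves $v$ only through $\Delta v$, $[\![\nabla v]\!]$ and $[\![v]\!]$. These are bounded by multiples of $D_2v$, $hD_2v$ and $h^2D_2v$, which gives (3.5). Estimate (3.6) then follows from
$$(\Delta_hv-\Delta\tilde v,\phi)=(\Delta_hv,\phi-\tilde\phi)+a_h(v,\tilde\phi-Q_h\tilde\phi).\qquad\square$$

For a smooth function $\omega$, let $\omega_j|_T$ be the supremum of $|\nabla^j\omega|$ on the convex hull of $S_T$.

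**Lemma 3.2.** *Let $v\in Y_h$, $z=\Pi_h(\omega v)$ and $M_i=\sum_{j=0}^2\omega_{i-j}D_jv$ for $i=2,3$. Then*
$$D_2z+h^{-2}|\tilde z-\omega\tilde v|\lesssim M_2,\qquad|\Delta_hz-\omega\Delta_hv|\lesssim\omega_1D_1v+\omega_2D_0v,\tag{3.7}$$
$$|\Delta_hz-\omega\Delta_hv-2\nabla\omega\cdot\nabla\tilde v-\tilde v\Delta\omega|\lesssim hM_3.\tag{3.8}$$

*Proof.* Let $x\in T$, and let $q$ be the affine function in the definition of $D_2v|_T$. On $S_T$,
$$z=\Pi_h(\omega q)+\omega(x)(v-q)+O(h^3\omega_1D_2v),\qquad|\nabla^i(\omega q)|\lesssim\omega_{i-1}D_1v+\omega_iD_0v.$$
This gives (3.7). Since $k\ge2$, we have $\Delta_h\Pi_h(\omega q)=\Delta(\omega q)+O(hM_3)$ on $T$. Replacing $q$ and $\nabla q$ by $\tilde v$ and $\nabla\tilde v$ in $\Delta(\omega q)$ costs another $O(hM_3)$. $\square$

The next lemma is a discrete $H^2$ estimate of the type studied in [9].

**Lemma 3.3.** *For $v\in Y_h$ we have $\|D_2v\|_{G_0}\lesssim\|\Delta_hv\|$. For concentric discs $B_s\subset B_{2s}\subset G_0$ with $s\ge20h$,*
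$$\|D_2v\|_{B_s}+s^{-1}\|D_0v\|_{L_\infty(B_s)}\lesssim\|\Delta_hv\|_{B_{2s}}+s^{-1}\|D_1v\|_{B_{2s}}+s^{-2}\|D_0v\|_{B_{2s}}.\tag{3.9}$$

*Proof.* Let $G_0\Subset D\Subset\Omega$. Inverse estimates and the Bramble–Hilbert lemma give $\|D_2v\|_{G_0}\lesssim h^{-2}\|v-E_hv\|+|E_hv|_{H^2(D)}$. The first claim follows from (3.1) and interior regularity.

Apply it to $\Pi_h(\eta v)$, where $\eta$ is a cutoff between $B_{5s/4}$ and $B_{7s/4}$. With (3.7), this bounds $\|D_2v\|_{B_s}$. The maximum norm is bounded by the Sobolev inequality for $\tilde v$ and by $hD_1v|_T\lesssim\|D_1v\|_T$. $\square$

### 3.3 A Comparison Function

The interior maximum norm estimate of [5] contains a logarithm. Its absence for $k\ge2$ is a familiar phenomenon (cf. [8]), and we include a proof for our setting.

**Lemma 3.4.** *If $y\in W^{3,\infty}(\Omega)$ has compact support in $G_0$, then $|R_hy-y|\lesssim h^3$ on compact subsets of $G_0$.*

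*Proof.* Put $\theta=R_hy-y$ and $\rho=R_hy-\Pi_hy=\theta+O(h^3)$. Then $\|\rho\|\lesssim h^3$, so $\|D_2\rho\|_{G_0}\lesssim h$ and $D_0\rho\lesssim h^2$. Also $|\Delta_h\rho|\lesssim h$.

Let $0\le\eta\in C_c^\infty(G_0)$, $v=\Pi_h(\eta\rho)$ and $A=\|D_2v\|_\infty$. For $x\in T$ we have $v=\eta(x)\rho+O(h^3)$ on $S_T$. Therefore
$$v=\eta\theta+O(h^3),\qquad|\Delta_hv|\lesssim h,\qquad\eta D_2\rho\lesssim A+h.$$
Let $N$ be the supremum of $\|D_2v\|_B$ over all discs of radius $Lh$. By (3.9), (3.4) and absorption, $N\lesssim Lh^2+(Lh)^{-1}\|v\|_\infty$ for all large $L$, with a constant independent of $L$. Since $hA\lesssim N$,
$$h^2A\lesssim Lh^3+L^{-1}\|v\|_\infty.\tag{3.10}$$

Fix $x_0$ and put $\varsigma=h+|x-x_0|$. Let $\phi$ be $\eta$ times the Newtonian potential of $J_h(\cdot-x_0)$. Since $|\nabla\eta|\lesssim\eta^{1/2}$,
$$\Delta\phi=\eta J_h(\cdot-x_0)+O(\eta^{1/2}\varsigma^{-1}+1+|\ln\varsigma|),\qquad|\nabla^3\phi|\lesssim\eta\varsigma^{-3}+\varsigma^{-2}.$$
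Use Galerkin orthogonality, (3.5) for $\rho$, and interpolation estimates for $\theta-\rho$. This gives
$$|(\theta,\Delta\phi)|=|a_h(\theta,\phi-Q_h\phi)|\lesssim h^3\int_{G_0}(D_2\rho+h)(\eta\varsigma^{-3}+\varsigma^{-2})\lesssim h^2A+h^3.$$
Hölder's inequality gives $\int|\theta|\eta^{1/2}\varsigma^{-1}\lesssim\|\eta\theta\|_\infty^{1/2}\|\theta\|^{1/2}$. We have thus bounded $(\eta\theta)*J_h$ at every point, and so
$$\|v\|_\infty\lesssim h^3+h^2A+h^{3/2}\|v\|_\infty^{1/2}.$$
Inserting (3.10) with a large fixed $L$ yields $\|v\|_\infty\lesssim h^3$. $\square$

**Lemma 3.5.** *There is $y_h^*\in K_h$ that converges uniformly to $\bar y$ and satisfies*
$$\|y_h^*-\bar y\|+\|\Delta_hy_h^*-Q_h\Delta\bar y\|\lesssim h^2.$$
*On a fixed neighborhood of $\bar G$ we have $\Delta_hy_h^*=Q_h\Delta\bar y$ and $0\le\bar y-y_h^*\lesssim h^3$.*

*Proof.* Choose $\eta_1,\eta_2\in C_c^\infty(G_0)$ with $\eta_2=1$ near $\bar G$ and $\eta_1=1$ near $\operatorname{supp}\eta_2$. Put
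$$\rho=R_h((1-\eta_1)\bar y),\qquad y_h^*=R_h\bar y-\Pi_h\big(\eta_2(\rho+Ch^3)\big).$$
Near $\bar G$ we have $y_h^*=R_h(\eta_1\bar y)-Ch^3$. Lemma 3.4 gives the local assertions if $C$ is large.

Near $\operatorname{supp}\eta_2$ we have $\Delta_h\rho=0$, and $D_0\rho$ and $D_1\rho$ are $O(h^2)$ in $L_2$ by (3.1) and (3.2). Hence (3.7) gives $\|\Delta_h(y_h^*-R_h\bar y)\|\lesssim h^2$, and the global assertions follow from (3.1). Finally $y_h^*\in K_h$, because $w$ has a positive lower bound outside $G$. $\square$

## 4 Error Estimates near the Free Boundary

From now on,
$$\xi=y_h^*-\bar y_h,\qquad\Sigma=\{d\le100h\},\qquad\kappa=h^2+h\mathbf 1_\Sigma.$$
Every piecewise constant function $F\ge0$ satisfies
$$h^2\int F\,d\lambda\lesssim\int\kappa F\,dx.\tag{4.1}$$
At the vertices near $\bar G$ we have $\xi\ge-w-Ch^3$, and $\xi\le-w\le0$ at active pairs. An affine function attains its minimum over a triangle at a vertex. Consequently
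$$\tilde\xi\ge-C\big(\operatorname{dist}(\cdot,\mathscr A)^3+h^3+h^2D_2\xi\big)\qquad\text{on }G.\tag{4.2}$$

### 4.1 Energy Inequalities

**Lemma 4.1.** *We have $\|\Delta_h\xi\|+\|\xi\|_{L_\infty(\Omega)}\lesssim h^{3/2}$.*

*Proof.* Since $\lambda_h(\xi)\le0$, relations (2.1), (2.2), (3.1) and Lemma 3.5 give
$$\beta\|\Delta_h\xi\|^2\le(y_h^*-y_d,\xi)+\beta(\Delta_hy_h^*,\Delta_h\xi)\le-\int E_h\xi\,d\lambda+Ch^2\|\Delta_h\xi\|.$$
The function $E_h\xi-\tilde\xi$ is $O(h^2\|\Delta_h\xi\|)$ in $L_2(\mathscr A)$ and $O(\|\Delta_h\xi\|)$ in $H^2(\mathscr A)$. By the multiplicative trace inequality, it is $O(h^{3/2}\|\Delta_h\xi\|)$ in $L_2(\Gamma)$. Finally, (4.1), (4.2) and Lemma 3.3 give
$$-\int\tilde\xi\,d\lambda\lesssim h^3+h^{3/2}\|\Delta_h\xi\|.$$
The claim follows from these bounds and (3.1). $\square$

**Lemma 4.2.** *If $z\in Y_h$ is supported in $G$, then*
$$\Big|\beta(\Delta_h\xi,\Delta_hz)+\int\tilde z\,d\lambda-\lambda_h(z)\Big|\lesssim\int\big(\kappa D_2z+h^{3/2}|z|\big).\tag{4.3}$$
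*Let $0\le\omega\in C_c^\infty(G)$ and $\phi=2\nabla\omega\cdot\nabla\tilde\xi+\tilde\xi\Delta\omega$, and form $M_2,M_3$ with $v=\xi$. Then*
$$\beta\int\omega(\Delta_h\xi)^2+\int\omega|\tilde\xi|\,d\lambda+\beta(\Delta_h\xi,\phi)\lesssim h^3\int\omega\,d\lambda+\int\big(hM_3D_2\xi+\kappa M_2+h^3\omega_0\big).\tag{4.4}$$

*Proof.* By (2.2) and Lemma 3.5,
$$\beta(\Delta_h\xi,\Delta_hz)=\beta(\Delta\bar y,\Delta_hz)+(\bar y_h-y_d,z)+\lambda_h(z).$$
Replace $\Delta_hz$ on the right by $\Delta\tilde z$, using (3.6) and $h^2D_2(\Delta\bar y)\lesssim\kappa$. Then (2.1) for $\tilde z$ and Lemma 4.1 give (4.3), which remains valid on a slightly larger set than $G$.

Now take $z=\Pi_h(\omega\xi)$, for which $\lambda_h(z)\le0$. Lemma 3.2 and (4.1) give (4.4) with $\tilde\xi$ in place of $|\tilde\xi|$. By (4.1) and (4.2), the difference is also bounded by the right-hand side. $\square$

### 4.2 A Decay Estimate

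**Lemma 4.3.** *Let $v\in H^2(B_1)$ vanish together with its gradient on $\{x_1=0\}$. Suppose that $\int\Delta v\,\Delta(\omega v)\le0$ whenever $0\le\omega\in C_c^\infty(B_1)$. Then*
$$\sum_{j=0}^2\int_{B_{1/2}}|x|^{2j-4-3/2}|\nabla^jv|^2\lesssim\|v\|_{H^2(B_1)}^2.$$

*Proof.* Let $I_s(u)=\sum_{j\le2}\int|x|^{2j-4-2s}|\nabla^ju|^2$. Suppose that $u$ and $\nabla u$ vanish on $\{x_1=0\}$ and that $I_s(u)<\infty$. We claim that
$$I_s(u)\lesssim\int\Delta u\,\Delta(|x|^{-2s}u)\qquad\text{uniformly for }0\le s\le3/4.\tag{4.5}$$
In each half-plane write $u=|x|^{1+s}g(t,\vartheta)$ with $t=\ln|x|$ and $0<\vartheta<\pi$. Then $g\in H_0^2(\mathbb R\times(0,\pi))$, and the contribution to $I_s(u)$ is equivalent to $\|g\|_{H^2}^2$. The contribution to the right-hand side of (4.5) equals
$$\iint g_{tt}^2+2g_{t\vartheta}^2+g_{\vartheta\vartheta}^2+(2-6s^2)g_t^2-(2+2s^2)g_\vartheta^2+(1-s^2)^2g^2.$$
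We have $\iint g_{t\vartheta}^2\ge\iint g_t^2$. We also have $\iint g_{\vartheta\vartheta}^2\ge4\iint g_\vartheta^2$, because $g_\vartheta$ is $\pi$-periodic with mean zero. Since $2-6s^2\ge-11/8$ and $2+2s^2\le25/8$, (4.5) follows.

Let $\eta\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. Hardy's inequality gives $I_0(\eta v)<\infty$. Suppose that $I_s(\eta v)<\infty$ for some $s\le3/4$, and put $\varphi=\eta\,(|x|^2+\tau^2)^{-\epsilon/2}$ with $0<\tau<1$.

On $B_{1/2}$ we have $|\nabla^j\varphi|\lesssim\epsilon|x|^{-j}\varphi$ for $j=1,2$. Hence (4.5) and the product rule give
$$I_s(\varphi v)\le C\int\Delta v\,\Delta(|x|^{-2s}\varphi^2v)+C\epsilon I_s(\varphi v)+C\|v\|_{H^2(B_1)}^2.$$
The integral is nonpositive. Indeed, we may cut off the weight near the origin, and the error tends to zero because $I_s(\eta v)<\infty$.

Fix a small $\epsilon$ independent of $s$ and let $\tau\to0$. We obtain $I_{s+\epsilon}(\eta v)\lesssim\|v\|^2_{H^2(B_1)}$. Finitely many such steps prove the lemma. $\square$

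For a disc $B$ of radius $r$, let $\mathcal N(v;B)=\sum_{j=0}^2r^{2j-4}\|D_jv\|_B^2$.

**Proposition 4.4.** *For $x_0\in\Gamma$ and $h\le r\le r_0$ we have $\mathcal N(\xi;B_r(x_0))\lesssim h^3r$. Consequently*
$$D_0\xi\lesssim h^{3/2}(h+d)^{3/2}\ \text{ on }G,\qquad D_j\xi\lesssim h^{3-j}\ \text{ on }\Sigma.\tag{4.6}$$

*Proof.* Write $\mathcal N(r)=\mathcal N(\xi;B_r(x_0))$. We first find $\theta\in(0,1/8)$ and $K\ge1/r_0$, independent of $h$ and $x_0$, such that
$$r\le1/K\quad\text{and}\quad Kh^3r\le\mathcal N(r)\le r^4/K\quad\text{imply}\quad\mathcal N(\theta r)\le\theta\mathcal N(r).\tag{4.7}$$
Fix $\theta$, and suppose that (4.7) fails along a sequence with $K\to\infty$. Then $r\to0$ and $h/r\to0$. Abbreviate $\mathcal N=\mathcal N(r)$ and put $s=(\mathcal N/r^4)^{1/3}$, so that $h/r\le s\to0$.

Take the $x_1$-axis normal to $\Gamma$ at $x_0$, and define on $B_1$
$$v_K(x)=\frac{\tilde\xi(x_0+rx)}{r\sqrt{\mathcal N}},\qquad U_K(x)=\frac{r\,\Delta_h\xi(x_0+rx)}{\sqrt{\mathcal N}}.$$
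These functions are bounded in $H^2(B_1)$ and $L_2(B_1)$, respectively. Along a subsequence, $v_K\to v$ weakly in $H^2$ and strongly in $H^1$. By (3.6), $U_K\rightharpoonup\Delta v$. The rescaled curves $\Gamma_K$ converge smoothly to $\{x_1=0\}$.

Let $0\le\omega\in C_c^\infty(B_1)$, and apply (4.4) with $\omega((\cdot-x_0)/r)$. Its right-hand side is at most a multiple of
$$h^3r+(h/r)\mathcal N+(h^3r\mathcal N)^{1/2}=o(\mathcal N).$$
Dividing by $\beta\mathcal N$ and using $m>0$, we find
$$\limsup\Big(\int\omega U_K^2+cs^{-3/2}\int_{\Gamma_K}\omega|v_K|\Big)\le-\int\Delta v\,(2\nabla\omega\cdot\nabla v+v\Delta\omega).\tag{4.8}$$
By weak lower semicontinuity, $\int\Delta v\,\Delta(\omega v)\le0$. Moreover $\|v_K\|_{L_1(\Gamma_K\cap B')}\lesssim s^{3/2}$ for every $B'\Subset B_1$.

Within distance $2s$ of $\Gamma_K$, inequality (4.2) gives $v_K\ge-Cs^{3/2}-Cs^2g_K$, where $g_K\ge0$ and $\|g_K\|_{B_1}\le1$. From each point of $\Gamma_K\cap B'$, follow the normal in the direction in which $v_K$ decreases. Taylor's formula on this normal gives, for $s<t<2s$,
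$$t|v_K'(0)|\le|v_K(0)|+Cs^{3/2}+Cs^2g_K(t)+t\int_0^{2s}|v_K''|.$$
Average in $t$, integrate over $\Gamma_K\cap B'$, and apply the Cauchy–Schwarz inequality. The result is $\|\partial_nv_K\|_{L_1(\Gamma_K\cap B')}\lesssim s^{1/2}$. By compactness of traces, $v$ and $\nabla v$ vanish on $\{x_1=0\}$, so Lemma 4.3 applies.

Now use (3.9) on $B_{\theta r}(x_0)$, and (4.8) with a cutoff between $B_{2\theta}$ and $B_{4\theta}$. We obtain
$$\limsup\frac{\mathcal N(\theta r)}{\mathcal N}\lesssim\sum_{j=0}^2\theta^{2j-4}\|\nabla^jv\|_{B_{4\theta}}^2\lesssim\theta^{3/2},$$
with constants independent of $\theta$. For small $\theta$ this is a contradiction, which proves (4.7).

By Lemmas 3.3 and 4.1 and (3.4), we have $\mathcal N(r)\le C_2h^3r$ at $r=1/K$ for some $C_2\ge K\theta^{-5}$. This bound passes from $r$ to $\theta r$ as long as $r^3\ge C_2Kh^3$. Indeed, either (4.7) applies, or $\mathcal N(\theta r)\le\theta^{-4}\mathcal N(r)\le\theta^{-4}Kh^3r$. The remaining radii are covered by $\mathcal N(r')\le(r/r')^4\mathcal N(r)$ for $r'\le r$, and by Lemma 4.1 for $r>1/K$.

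Finally, (4.6) follows from (3.9) with a radius comparable to $h+d$ when $d$ is small, and from Lemma 4.1 otherwise. $\square$

## 5 Error Estimates on the Active Set

From here on, $\delta=h^{2/3}$.

**Proposition 5.1.** *We have $D_0\xi\lesssim\delta^4$ on $\mathscr A$. For every $c\in(0,1)$ there is a constant $C_c$ such that*
$$\|D_2\xi\|_{B_{c\delta}(x)}\le C_c\delta^3\qquad\text{if }x\in\mathscr A\text{ and }d(x)\ge4c\delta.\tag{5.1}$$

*Proof.* Let $\epsilon\in(0,1)$ be a constant to be chosen, and let $r\ge\delta$ be the smallest number with $\|\tilde\xi\|_{L_\infty(\mathscr A)}\le\epsilon r^4$. By Lemma 4.1, $r\to0$ as $h\to0$. Put
$$\varpi=h+\min(d,r),\qquad[g]=\sup_{x_0\in\mathscr A}\int_{B_r(x_0)\cap\mathscr A}g.$$
By covering, the integral of $g\ge0$ over $B_{3r}(x_0)\cap\mathscr A$ is also $O([g])$. Define
$$F_0=h^4r+h^3r^3,\qquad F_1=[\varpi(\Delta_h\xi)^2]+[\varpi|\tilde\xi|],$$
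$$F_2=r^{-1}[(D_1\xi)^2],\qquad F_3=r^{-3}[\tilde\xi^2],\qquad F_4=h[(D_2\xi)^2].$$
Let $F=F_0+\dots+F_4$ and $F_*=F_0+(h/r)^{1/2}F$. We shall prove that $F\lesssim F_0$. The constants in Steps 1–4 do not depend on $\epsilon$.

By (4.6), the strip $\Sigma$ contributes $O(F_0)$ to each $F_i$. Hardy's inequality $\int_0^r(h+t)^{-2}g^2\lesssim\int_0^r(g')^2+h^{-1}g(0)^2$, applied along the normals, gives
$$[\varpi^{-2}\tilde\xi^2]\lesssim rF.\tag{5.2}$$
Below, $x_0\in\mathscr A$ is arbitrary and $\eta$ is a cutoff between $B_r(x_0)$ and $B_{2r}(x_0)$.

*Step 1: $F_4\lesssim F_*$.* If $d(x_0)\le4r$, Proposition 4.4 gives $h\|D_2\xi\|_{B_r(x_0)}^2\lesssim h^4r$. Otherwise $\varpi\approx r$ on $B_{2r}(x_0)$, and (3.9) gives the bound $C(h/r)F$.

*Step 2: $F_1\lesssim F_2+F_3+F_*$.* Take $\omega=\eta\,g(d)$ in $\mathscr A$ and $\omega=0$ outside. Here $g$ is smooth and nondecreasing, vanishes on $[0,10h]$, equals $t$ on $[20h,r]$, and is constant on $[2r,\infty)$. We can arrange that
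$$\omega_0\lesssim\varpi,\qquad\omega_j\lesssim r^{1-j}+h^{1-j}\mathbf 1_\Sigma\quad(j=1,2,3).$$
Put $\mathcal M=D_2\xi+r^{-1}D_1\xi+r^{-2}D_0\xi+h\mathbf 1_\Sigma$. Step 1 gives $h[\mathcal M^2]\lesssim F_*$. By (4.6), we have $M_3\lesssim\mathcal M$ and $M_2\lesssim r\mathcal M$, and also $M_2\lesssim h^2$ on $\Sigma$. The right-hand side of (4.4) is therefore at most a multiple of
$$F_0+h[\mathcal M^2]+h^2r^2[\mathcal M^2]^{1/2}\lesssim F_*.$$

Since $|\nabla\phi|\lesssim M_3$, we have $h\|D_2\phi\|\lesssim\|M_3\|$. Thus (3.6) gives $(\Delta_h\xi,\phi)=(\Delta\tilde\xi,\phi)+O(F_*)$. Integration by parts removes all second derivatives of $\tilde\xi$:
$$(\Delta\tilde\xi,\phi)=-2\int\nabla\tilde\xi\cdot(\nabla^2\omega)\nabla\tilde\xi-\int\tilde\xi\,\nabla\tilde\xi\cdot\nabla\Delta\omega=O(F_0+F_2+F_3).$$
The claim now follows from (4.4) and the lower bound for $f$.

*Step 3: $F_2\lesssim F^{3/4}F_3^{1/4}+F_*$.* Let $\zeta$ be $\eta$ times a cutoff, supported in $\mathscr A$, that rises from $0$ to $1$ on $10h\le d\le20h$. Then
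$$\int\zeta|\nabla\tilde\xi|^2=-(\Delta\tilde\xi,\zeta\tilde\xi)+\tfrac12\int\tilde\xi^2\Delta\zeta.$$
The last term is $O(rF_3+rF_0)$. By (3.6), replacing $\Delta\tilde\xi$ by $\Delta_h\xi$ costs at most a multiple of
$$(hF_4)^{1/2}\|D_1(\zeta\tilde\xi)\|\lesssim(hF)^{1/2}(rF)^{1/2}\le rF_*.$$
Finally, (5.2) gives
$$|(\Delta_h\xi,\zeta\tilde\xi)|\lesssim F_1^{1/2}[\varpi^{-2}\tilde\xi^2]^{1/4}[\tilde\xi^2]^{1/4}\lesssim rF^{3/4}F_3^{1/4}.$$
Together with (3.3), this proves the claim.

*Step 4: $F_3\lesssim\epsilon^{2/3}F$.* Hölder's inequality and (5.2) give
$$r^3F_3\le[\varpi^{-2}\tilde\xi^2]^{1/3}[\varpi\tilde\xi^2]^{2/3}\lesssim(rF)^{1/3}(\epsilon r^4F)^{2/3}.$$

The four steps show that $F\lesssim F_0+(\epsilon^{1/6}+(h/r)^{1/2})F$. We fix a small $\epsilon$ and conclude that $F\lesssim F_0$.

For $x\in\mathscr A\setminus\Sigma$, apply (3.9) at $x$ with $s=\min(d(x),r)/4$. By (5.2), $(D_0\xi(x))^2\lesssim rF$. Combined with (4.6), this yields
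$$(D_0\xi)^2\lesssim h^4r^2+h^3r^4\qquad\text{on }\mathscr A.$$
If $r>\delta$, the definition of $r$ then gives $\epsilon^2r^8\lesssim h^4r^2+h^3r^4$. Hence $r\approx\delta$ in every case. It follows that $D_0\xi\lesssim\delta^4$ and $F\lesssim h^4\delta=\delta^7$. One more application of (3.9) gives (5.1). $\square$

*Proof of Theorem 2.2.* Since $\bar y_h\to\bar y$ uniformly, $\mathscr A_h\subset G$. At an active vertex outside $\mathscr A$, (4.6) gives
$$d^3\lesssim w\le|\xi|\lesssim h^{3/2}(h+d)^{3/2},$$
and so $d\lesssim h$. The maximum norm estimate in (2.4) follows from Proposition 5.1 and Lemma 3.5.

Suppose that a disc $B_r\subset G$ with $r\ge20h$ misses $\mathscr A_h$. Take $z=\Pi_h\eta$ in (4.3), where $\eta$ is a cutoff between $B_{r/2}$ and $B_{3r/4}$. Since $\lambda_h(z)=0$, (3.7) and (4.1) give
$$\lambda(B_{r/2})\lesssim r^{-2}\int_{B_r}(D_2\xi+\kappa)+h^{3/2}r^2.\tag{5.3}$$
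If the center lies on $\Gamma$, Proposition 4.4 turns (5.3) into $r\lesssim h^{3/2}r^{-1/2}+h^{3/2}r^2$. Thus $r\lesssim h$, which completes (2.3).

If $B_{2r}\subset\mathscr A$ and $r\ge\delta$, then (5.1) and a covering turn (5.3) into $r^2\lesssim\delta^2+h^{3/2}r^2$. Thus $r\lesssim\delta$. For small $r$, every point of $\mathscr A$ is within $2r$ of the center of a disc $B_{2r}\subset\mathscr A$. This completes (2.4). $\square$

*Proof of Corollary 2.3.* Let $d(x)>2C_1h$, and suppose first that $x\notin\mathscr A$. If $d(x)\ge2\varrho$, take the disc $B_\varrho(x)$. Otherwise move its center by $\varrho-C_1h$ along the outer normal. The disc contains $x$, and it misses $\mathscr A_h$ by (2.3). Hence $x\notin\mathscr A_h^\varrho$.

Now let $x\in\mathscr A$ lie in a disc $B_\varrho(x')$ that misses $\mathscr A_h$. By (2.3), the disc $B_{\varrho-C_1h}(x')$ misses $\Gamma$. It contains a point within $2C_1h$ of $x$, so it lies in $\mathscr A$. Then $x'\in\mathscr A$ and $\operatorname{dist}(x',\mathscr A_h)\ge\varrho$, contrary to (2.4). $\square$

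## 6 Spurious Holes

### 6.1 An Abstract Lower Bound

Let $C_0$ be a constant and write $t_\pm=\max(\pm t,0)$. Take Cartesian coordinates with origin at a point $x_h\in\Gamma$, such that the $x_1$-axis makes an angle at most $C_0h^{1/2}$ with the outer normal. We call $W^+,W^-\in Y_h$ a *profile pair at $x_h$* if the following conditions hold on $\mathcal S=(-\delta,\delta)^2$.

* **(P1)** $|W^\pm-(x_1)_\pm^3/6|\le C_0h^3$, and $W^\pm=0$ where $\pm x_1\le-C_0h$.
* **(P2)** $\Delta_h(W^+-W^-)=x_1$.
* **(P3)** All vertex values of $W^++W^-$ are nonnegative.
* **(P4)** For every interval $I\subset(-\delta,\delta)$,
$$\int_{(-\delta,\delta)\times I}\Delta_hW^+\,\Delta_hW^-\le-C_0^{-1}h^3|I|+C_0h^4.$$

Conditions (P1) and (P2) imply that $\Delta_hW^\pm=(x_1)_\pm$ for $|x_1|>(C_0+3)h$. The exact profiles $(x_1)_\pm^3/6$ would give zero in (P4). A negative value is possible because (P3) restricts only the vertex values.

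**Proposition 6.1.** *Let $k\ge3$ or $\psi|_{G_0}\in\mathbb P_2$. Suppose that there is a profile pair at $x_h$, with $C_0$ independent of $h$. Then, for small $h$, the set $\mathscr A\cap\mathcal S$ contains a disc of radius $c\delta$ on which $\psi-\bar y_h\ge c\delta^4$.*

*Proof.* Let $L$ be large, let $\epsilon\in(0,1/8)$, and put
$$\ell=\epsilon\delta,\qquad\mathcal E=h^3\ell/\sqrt{\ln L}.$$
Until $L$ and $\epsilon$ are fixed, constants are independent of them unless written $C_L$. The symbol $o(\cdot)$ refers to $h\to0$ with $L$ and $\epsilon$ fixed.

*Step 1: The discrete gap.* The function $W=\Pi_h\psi-\bar y_h$ is nonnegative at the vertices and vanishes at active pairs. By hypothesis, $\Delta_h\Pi_h\psi=\Delta\psi+O(h^2)$. Hence (2.2) and (3.6) give, for $z\in Y_h$ supported in $\mathcal S$,
$$\beta(\Delta_hW,\Delta_hz)=\lambda_h(z)+O\Big(\int D_0z\Big).\tag{6.1}$$

Let $m_0=m(x_h)/\beta$ and $v=W-m_0W^+$. On $\mathcal S$ the signed distance to $\Gamma$ is $x_1+o(h)$. For $x_1\le100Lh$ we therefore have
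$$w=m_0(x_1)_+^3/6+o(h^3),\qquad\Delta w=m_0(x_1)_++o(h).$$
In this region, Lemma 3.5 shows that $v-\xi=\Pi_h\psi-y_h^*-m_0W^+$ is $O(h^3)$. Its discrete Laplacian is $O(h)$ for $|x_1|\le(C_0+3)h$ and $o(h)$ elsewhere.

Apply (3.9) to $v-\xi$ and Proposition 4.4 to $\xi$, and sum over discs centered on $\{x_1=0\}$. With $U_s=(-s,s)\times(-3\ell,3\ell)$, we obtain
$$\sum_{j=0}^2s^{2j-4}\|D_jv\|_{U_s}^2\lesssim h^3\ell\qquad(20h\le s\le4Lh).\tag{6.2}$$
By the pigeonhole principle, there is $t\in[L^{1/2}h,Lh]$ such that
$$\|D_2v\|_{U_{4t}\setminus U_{t/2}}^2\lesssim h^3\ell/\ln L.\tag{6.3}$$
By (4.6) and (P1), we also have $D_jv+D_jW^\pm\le C_Lh^{3-j}$ on $U_{4t}$.

Let $V=(-3\ell,-t/2)\times(-3\ell,3\ell)\subset\mathscr A$ and $\Lambda=V\cap\{|x_1+3t|\le10h\}$. On $V$ we have $v=W$. Proposition 4.4 and (6.3) give
$$\|\Delta_hv\|_V=o(h\ell),\qquad h\int_\Lambda D_2v\lesssim\mathcal E.\tag{6.4}$$

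*Step 2: The test function.* The function
$$\Phi=\big((x_1)_-^3-(x_1+3t)_-^3\big)/6$$
is nonnegative, and it is quadratic for $x_1\le-3t$. Let $\Phi_h\in Y_h$ equal $W^-$ on the triangles that meet $\{x_1>-3t\}$, and $\Phi$ on the others.

Fix an even function $\chi_0\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$ and is nonincreasing on $[0,2]$. Put
$$\chi=\chi_0(x_1/\ell)\chi_0(x_2/\ell),\qquad v_1=\Pi_h(\chi_0(x_1/t)v),\qquad v_2=v-v_1,$$
$$z_1=\Pi_h(\chi v_1),\qquad z_2=\Pi_h(\chi\Phi_h),\qquad z=z_1-m_0z_2.$$
At an active pair, $z=-m_0\chi\,(\chi_0(x_1/t)W^++\Phi_h)$. This is nonpositive by (P3) if $|x_1|\le t$, and by (P1) otherwise. Thus $\lambda_h(z)\le0$, and (6.1) gives
$$(\Delta_hW,\Delta_hz)\le Ct\ell^4+o(h^3\ell)\le CL\epsilon^3h^3\ell+o(h^3\ell).\tag{6.5}$$
By (P2) and $(x_1,\Delta_hz_1)=0$, the left-hand side equals $T_1+m_0T_2+m_0^2T_3+m_0T_4$, where
$$T_1=(\Delta_hv,\Delta_hz_1),\qquad T_2=(\Delta_hW^-,\Delta_hz_1)-(\Delta_hv_1,\Delta_hz_2),$$
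$$T_3=-(\Delta_hW^+,\Delta_hz_2),\qquad T_4=-(\Delta_hv_2,\Delta_hz_2).$$

*Step 3: The first three terms.* We have $z_1=\Pi_h(\omega v)$ with $\omega=\chi\,\chi_0(x_1/t)\ge0$. For $j=1,2$, we have $\omega_j\lesssim\ell^{-j}$ on $U_{t/2}$ and $\omega_j\lesssim t^{-j}$ on the rest of $U_{4t}$. Hence (3.7), (6.2) and (6.3) give $T_1\ge-C\mathcal E$.

The integrands of $T_2$ and $T_3$ are supported in $U_{5t/2}$, where $\Phi_h=W^-$. By (3.7), moving $\chi$ outside $\Delta_h\Pi_h$ changes them by at most $C_Lh^3/\ell$. The two terms of $T_2$ then cancel. For $T_3$ we apply (P4) to the superlevel intervals of $\chi_0(x_2/\ell)$. The result is
$$T_2=o(h^3\ell),\qquad T_3\ge C_0^{-1}h^3\ell.$$

*Step 4: The last term.* The integrand of $T_4$ is supported in $V$, and there
$$|\Delta_hz_2-\Delta(\chi\Phi)|\lesssim h\mathbf 1_\Lambda+C_Lh^2/\ell.$$
To the right of $\Lambda$, this follows from (3.7) and $\Delta_hW^-=\Delta\Phi$. On $\Lambda$, it follows from (3.7), $|\Phi_h-\Phi|\lesssim h^3$ and $|\Phi'''|\le1$. To the left of $\Lambda$, it follows from $|\nabla^3(\chi\Phi)|\lesssim t/\ell$. Direct differentiation also gives
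$$D_2\Delta(\chi\Phi)\lesssim h^{-1}\mathbf 1_\Lambda+\ell^{-1}\mathbf 1_{U_{4t}}+t\ell^{-2}\qquad\text{on }V.$$
By (6.2) and (6.4), $\|\Delta_hv_2\|_V=o(h\ell)$. Using (3.6), (6.4) and $h^2D_2v_2\lesssim D_0W$ on $V$, we obtain
$$T_4=-(\Delta\tilde v_2,\Delta(\chi\Phi))+O\Big(\mathcal E+t\ell^{-2}\int_VD_0W\Big).$$

In the sense of distributions,
$$\Delta^2(\chi\Phi)=\chi\,dx_2|_{\{x_1=0\}}-\chi\,dx_2|_{\{x_1=-3t\}}+O(t\ell^{-2}).$$
On the first line $\tilde v_2=0$. On the second, $\tilde v_2=\tilde W\ge-Ch^2D_2v$, because $W$ is nonnegative at the vertices. With (6.4), this yields
$$T_4\ge-C\mathcal E-Ct\ell^{-2}\int_VD_0W.$$

*Step 5: The hole.* Inserting these bounds in (6.5) gives
$$h^3\ell\lesssim\big((\ln L)^{-1/2}+L\epsilon^3\big)h^3\ell+Lh\ell^{-2}\int_VD_0W.$$
Fix $L$ large and then $\epsilon$ small. We obtain $\int_VD_0W\gtrsim h^2\delta^3=\delta^6$.

On $\mathscr A$, the functions $W$, $\xi$ and $\psi-\bar y_h$ differ by $O(h^3)=o(\delta^4)$. By Proposition 5.1, the set $V\cap\{d<8c_1\delta\}$ contributes only $O(c_1\delta^6)$ to the integral. So for small $c_1$ there is $x^*\in V$ with $d(x^*)\ge8c_1\delta$ and $D_0\xi(x^*)\ge c_1\delta^4$.

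Apply (5.1) and the Sobolev embedding on $B_{2c_1\delta}(x^*)$. On $B_{c_1\delta}(x^*)$ they give
$$|\tilde\xi(x)-\tilde\xi(x')|\lesssim\delta^4(|x-x'|/\delta)^{1/2},\qquad|\xi-\tilde\xi|\lesssim h\delta^3=o(\delta^4).$$
Hence $\psi-\bar y_h$ has one sign, and modulus at least $c_1\delta^4/2$, on a smaller disc $B_{c\delta}(x^*)$. The sign is positive because this disc contains vertices. $\square$

### 6.2 Construction of Profile Pairs

*Proof of Theorem 2.4.* By Proposition 6.1, it suffices to construct a profile pair on the triangles near $\mathcal S$.

*Case* (a). Choose the $x_1$-direction orthogonal to one family of mesh lines. Start at a point where $x_1$ is maximal on $\Gamma$, and follow $\Gamma$ to the first point $x_h$ that lies midway between two adjacent lines. On the way, $x_1$ decreases by at most $h$. A nonnegative periodic function $g$ satisfies $|g'|^2\le2\|g''\|_\infty g$, so the angle condition holds at $x_h$.

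Rescale so that the lines are $x_1\in\frac12+\mathbb Z$. Put
$$q=\frac{x_1^3}6,\qquad Z=\begin{cases}|x_1|^3/6&\text{if }|x_1|\ge\frac12,\\ x_1^2/8-1/96&\text{if }|x_1|\le\frac12,\end{cases}\qquad W^\pm=\frac{Z\pm q}2.\tag{6.6}$$
These are $C^1$ piecewise cubics, so $\Delta_h=\Delta$ on them. Conditions (P1)–(P3) are immediate. Condition (P4) follows by scaling from
$$4\int\Delta W^+\Delta W^-\,dx_1=\int_{-1/2}^{1/2}\Big(\frac1{16}-x_1^2\Big)dx_1=-\frac1{48}.$$

*Case* (b). We use the same point $x_h$, with the piecewise quadratic substitutes for $q$ and $Z$ from Lemma A.1.

*Case* (c). Let $x_h\in\Gamma$ be arbitrary, with the $x_1$-axis along the outer normal. The vertices are separated by distances comparable to $h$. So there is $c_1\in(0,\frac12)$ such that each segment $\{0\}\times[2ih,(2i+1)h]$ contains the center $x^i$ of a disc of radius $c_1h$ free of vertices. Fix $0\le b_0\in C_c^\infty(B_1)$ with $b_0(0)>0$, and put
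$$b=\epsilon h^3\sum_ib_0\Big(\frac{x-x^i}{c_1h}\Big),\qquad F^\pm=(x_1)_\pm^3/6-b.$$
The integral of $\Delta F^+\Delta F^-$ over one disc is
$$-2\int_{\{x_1=0\}}b\,dx_2+\int(\Delta b)^2\le-(c\epsilon-C\epsilon^2)h^4.$$
Fix $\epsilon$ so that this is negative. Then $F^\pm$ satisfy (P1)–(P4) with $\Delta$ in place of $\Delta_h$, and $|\nabla^3F^\pm|\lesssim1$.

We approximate $F^+$ by a partition of unity, as in [12]. Let $\varphi_p$ be the quintic Argyris basis function for the value at the vertex $p$. Then $\sum_p\varphi_p=1$ and $|\nabla^j\varphi_p|\lesssim h^{-j}$ for $j\le2$.

If $|x_1(p)|>2h$, let $\pi_p$ be the cubic that equals $F^+$ on $B_h(p)$. Otherwise choose a polynomial $\pi_p$ with
$$\pi_p(p)=F^+(p),\qquad|\nabla^j(F^+-\pi_p)|\le\epsilon'h^{3-j}\ \text{ on }B_h(p)\quad(j\le2).$$
Bounded subsets of $W^{3,\infty}(B_1)$ are precompact in $C^2(\bar B_1)$. The degree of $\pi_p$ can therefore be bounded in terms of $\epsilon'$ and the mesh constants alone.

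Set $W^+=\sum_p\varphi_p\pi_p$ and $W^-=W^+-x_1^3/6$. These are $C^1$ piecewise polynomials. They agree with $F^\pm$ at the vertices and for $|x_1|>3h$, and $|\Delta(W^\pm-F^\pm)|\lesssim\epsilon'h$. For a small fixed $\epsilon'$ they satisfy (P1)–(P4), and we take $k_0$ to be the bound for their degree. $\square$

## 7 Concluding Remarks

Under (A1) and (A2), the Hausdorff distance between $\mathscr A_h$ and $\mathscr A$ is $O(h^{2/3})$ for every $k\ge2$, and this is its exact order in the cases of Theorem 2.4. Inactive patches just inside a computed free boundary can thus belong to the exact discrete solution, and their width in mesh cells can grow like $h^{-1/3}$. Corollary 2.3 removes them by a geometric operation that needs no threshold for the gap.

We have not treated $k=1$, which is the degree used for the pictures in [4]. In that case the approximation error of order $h^2$ exceeds the height $h^{8/3}$ of the holes, so different behavior is possible. We have not determined $k_0$ or $\sigma_0$ explicitly. It also remains open whether the holes in case (c) join into a closed channel along $\Gamma$.

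## A A Profile Pair for Quadratic Elements

We use the rescaled uniform mesh of case (a), extended to the plane, and the functions $q$ and $Z$ of (6.6). All functions are periodic in $x_2$ with the period of the mesh, and all integrals are taken per unit length in $x_2$. We drop the index $h$ from $a_h$ and $\Pi_h$.

**Lemma A.1.** *Let $k=2$ and $\sigma\ge\sigma_0$. There are piecewise quadratics $q_\sigma$ and $Z_\sigma$ such that $q_\sigma-q$ and $Z_\sigma-Z$ are bounded, $Z_\sigma=\pm q_\sigma$ for large $\pm x_1$, and all vertex values of $Z_\sigma$ are positive. Moreover,*
$$\Delta_hq_\sigma=x_1,\qquad\int\big((\Delta_hZ_\sigma)^2-x_1^2\big)<0.$$

After scaling, $W^\pm=(Z_\sigma\pm q_\sigma)/2$ is then a profile pair.

*Proof.* Let $v$ be a continuous piecewise quadratic. Expand it in hat functions and edge bubbles $4\lambda_1\lambda_2$, where $\lambda_1,\lambda_2$ are the barycentric coordinates of the endpoints of the edge. Let $b_j$ be the bubble coefficient on the line $x_1=j$.

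The $x_2$-mean of $v$ is cubic on the layer $j<x_1<j+1$, with leading coefficient $\frac23(b_{j+1}-b_j)$. Indeed, the two triangles of a period contribute $\frac23b_{j+1}-2(b'+b'')$ and $-\frac23b_j+2(b'+b'')$, where $b'$ and $b''$ belong to the edges that cross the layer.

On this layer $(q-\Pi q)'=\frac12(s^2-\frac1{12})$, where $s=x_1-j-\frac12$. This function is orthogonal to $\mathbb P_1$, and therefore
$$\int_{j<x_1<j+1}\nabla(q-\Pi q)\cdot\nabla v=\frac{b_{j+1}-b_j}{180}.\tag{A.1}$$
For $v$ with compact support in $x_1$, summation gives
$$\int\nabla(Z-\Pi Z)\cdot\nabla v=-\frac{b_{1/2}+b_{-1/2}}{180}.$$

On each triangle with an edge on $x_1=\pm\frac12$, let $\gamma=\lambda_1^2-4\lambda_1\lambda_2+\lambda_2^2$ for that edge. Put $\gamma=0$ elsewhere. On such a triangle, $\gamma$ is orthogonal to $\mathbb P_1$ and to the other two edge bubbles. The mean values of $4\lambda_1\lambda_2\gamma$ and $\gamma^2$ are $-2/45$ and $1/15$. Hence $\zeta=Z''+\gamma/8$ satisfies
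$$\int(\zeta^2-x_1^2)=-\frac1{48}+\frac1{480}<0,\tag{A.2}$$
and the functionals
$$F_q(v)=(x_1,v)+a(\Pi q,v)=-a(q-\Pi q,v),\qquad F_Z(v)=(\zeta,v)+a(\Pi Z,v)$$
vanish on continuous piecewise quadratics. They do not depend on $\sigma$. For functions supported in a fixed number of layers, they are therefore bounded by $C\sigma^{-1/2}\|v\|_\sigma$, where
$$\|v\|_\sigma^2=\sum_T\|\nabla v\|_T^2+\sigma\sum_e\|[\![v]\!]\|_{L_2(e)}^2.$$
The form $a$ is bounded and coercive in this seminorm, uniformly for large $\sigma$.

Let $X$ consist of the piecewise quadratics $v$ for which $\{\!\{v\}\!\}$ has mean zero on every line $x_1=j$. On $X$, the maximum norm on a layer is bounded by the part of $\|\cdot\|_\sigma$ near that layer. Let $\mathcal L$ consist of the compactly supported linear splines in $x_1$ with knots on these lines. Integration by parts gives $a(X,\mathcal L)=0$. Every compactly supported piecewise quadratic is the sum of an element of $X$ and an element of $\mathcal L$.

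The functional $F_q$ is invariant under all translations of the mesh. By (A.1), it vanishes on continuous functions on the periodic cell. Solve $a(\rho_0,\cdot)=-F_q$ on this cell, choosing the additive constant so that $\rho_0\in X$. Then $\rho_0$ is $O(\sigma^{-1/2})$, both uniformly and in $\|\cdot\|_\sigma$ per cell. The function $q_\sigma=\Pi q+\rho_0$ satisfies $\Delta_hq_\sigma=x_1$.

Put $\rho_1=\Pi(\varsigma\rho_0)\in X$, where $\varsigma=\max(-1,\min(1,2x_1))$. The functional $F_Z+a(\rho_1,\cdot)$ vanishes on $\mathcal L$ and on functions supported in $|x_1|\ge\frac32$. A cutoff shows that its norm on $X$ is $O(\sigma^{-1/2})$. The Lax–Milgram lemma gives $\rho_2\in X$ with
$$a(\rho_2,\cdot)=-F_Z-a(\rho_1,\cdot),\qquad\|\rho_2\|_\infty\lesssim\|\rho_2\|_\sigma\lesssim\sigma^{-1/2}.$$
This equation also holds on $\mathcal L$, so $\Delta_h(\Pi Z+\rho_1+\rho_2)=\zeta$.

Finally, let $\eta_N\in\mathcal L$ equal $1$ for $|x_1|\le N-\frac12$ and $0$ for $|x_1|\ge N+\frac12$. Put
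$$Z_\sigma=\Pi Z+\rho_1+\Pi(\eta_N\rho_2).$$
Its vertex values are at least $\frac1{48}-C\sigma^{-1/2}$, which is positive for $\sigma\ge\sigma_0$. It equals $\pm q_\sigma$ for $\pm x_1>N+\frac12$.

The function $\Delta_hZ_\sigma-\zeta$ is supported near $|x_1|=N$, and for fixed $\sigma$ it tends to zero in $L_2$ as $N\to\infty$. It is the discrete Laplacian of an element of $X$, and hence orthogonal to $\mathcal L$. Since $\zeta=|x_1|$ on its support, it is also orthogonal to $\zeta$. Thus (A.2) gives the required inequality for large $N$. $\square$

## References

[1] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* **40** (1987), 803–847.

[2] M. Bergounioux and K. Kunisch, On the structure of Lagrange multipliers for state-constrained optimal control problems, *Systems Control Lett.* **48** (2003), 169–176.

[3] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, *Comm. Partial Differential Equations* **9** (1984), 271–312.

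[4] S. C. Brenner, J. Gedicke and L.-Y. Sung, A symmetric interior penalty method for an elliptic distributed optimal control problem with pointwise state constraints, *Comput. Methods Appl. Math.* **23** (2023), 565–589.

[5] S. C. Brenner and L.-Y. Sung, An interior maximum norm error estimate for the symmetric interior penalty method on planar polygonal domains, *Comput. Methods Appl. Math.* **23** (2023), 49–63.

[6] S. C. Brenner, L.-Y. Sung, H. Zhang and Y. Zhang, A quadratic $C^0$ interior penalty method for the displacement obstacle problem of clamped Kirchhoff plates, *SIAM J. Numer. Anal.* **50** (2012), 3329–3350.

[7] F. Brezzi and L. A. Caffarelli, Convergence of the discrete free boundaries for finite element approximations, *RAIRO Anal. Numér.* **17** (1983), 385–395.

[8] Z. Chen and H. Chen, Pointwise error estimates of discontinuous Galerkin methods with penalty for second-order elliptic problems, *SIAM J. Numer. Anal.* **42** (2004), 1146–1166.

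[9] X. Feng, M. Neilan and S. Schnake, Interior penalty discontinuous Galerkin methods for second order linear non-divergence form elliptic PDEs, *J. Sci. Comput.* **74** (2018), 1651–1676.

[10] S. Liu, Z. Tan and Y. Zhang, Discontinuous Galerkin methods for an elliptic optimal control problem with a general state equation and pointwise state constraints, arXiv:2303.04973 (2023).

[11] V. G. Maz'ya, Behaviour of solutions to the Dirichlet problem for the biharmonic operator at a boundary point, in: *Equadiff IV*, Lecture Notes in Math. 703, Springer, Berlin (1979), 250–262.

[12] J. M. Melenk and I. Babuška, The partition of unity finite element method: Basic theory and applications, *Comput. Methods Appl. Mech. Engrg.* **139** (1996), 289–314.

[13] R. H. Nochetto, A note on the approximation of free boundaries by finite element methods, *RAIRO Modél. Math. Anal. Numér.* **20** (1986), 355–368.
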